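# THE LEAST NUMBER OF CORRECTION PAIRS THAT REPRODUCE A SEQUENCE OF QUASI-NEWTON UPDATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how many correction pairs are needed to reproduce a sequence of quasi-Newton updates exactly, for all starting matrices at once. For BFGS updates with positive curvature whose steps span a space of dimension $r$, the number is $r$ or $r+1$, and we determine which. For symmetric rank-one updates in $n$ variables we also find it exactly; it is at most $2n+1$, and this bound is attained for every $n\ge2$. For Broyden's method it is unbounded already when $n=2$, and we determine it up to a universal constant factor. The last result gives, up to the same factor, the least number of orthogonal projections onto hyperplanes that have a prescribed product.

*Key words:* Quasi-Newton method, compact representation, limited memory method, products of projections.

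*Abbreviated title:* The length of a quasi-Newton map.

## 1. Introduction.

A limited memory method stores a list of correction pairs $\{s_i,y_i\}$ and applies the corresponding updates to a basic matrix (Nocedal (1980), Liu and Nocedal (1989)). The basic matrix is normally chosen afresh at every iteration. The list therefore represents a *map*, which takes the starting matrix to the updated one. Byrd, Nocedal and Schnabel (1994), cited below as BNS, wrote this map in closed form for the BFGS, symmetric rank-one (SR1) and Broyden formulae. Their expressions grow with the number of updates, even when that number exceeds the number of variables.

In this paper we ask how much of the list is needed. We define the *length* of the map to be the least number of updates of the same kind that produce it. The new pairs need not be differences of iterates and gradients, and arithmetic is assumed to be exact.

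To see what is involved, consider the BFGS formula
$$H_{i+1}=V_i^TH_iV_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i=I-\frac{y_is_i^T}{s_i^Ty_i},\qquad s_i^Ty_i>0. \tag{1.1}$$
Any one positive definite matrix can be rebuilt from $n$ conjugate pairs, but these pairs erase all dependence on $H_0$. Berahas, Curtis and Zhou (2022) obtained a finer result. If the oldest step lies in the span of the others, and these are independent, it can be dropped after modifying the vectors $y_i$. Their modification is computed for one given $H_0$. It does not provide a list that can be reused after $H_0$ has been changed.

In Sections 2 and 3 we show that such a list exists, and that it costs at most one more pair. Section 4 treats the SR1 map, which is nonlinear. The longest argument is in Section 5, where the length of a Broyden map is determined up to a universal factor by the eigenvalues of a single matrix. In Section 6 we answer a question of BNS about multiple secant updates.

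**Notation.** The number of variables is $n$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $k\ge1$ pairs we write $S=[s_0,\dots,s_{k-1}]$ and $Y=[y_0,\dots,y_{k-1}]$. The upper triangle of $S^TY$, including the diagonal, is $R$, and $L=S^TY-R$. The matrices $E$ and $K^TEK$ are *congruent* if $K$ is nonsingular.

## 2. The Length of a BFGS Map.

We begin with a lemma that will serve for both symmetric updates. Call a real square matrix $E$ *exceptional* if $E\ne0$ and $\ker E=\ker E^T$. This property is preserved by congruence.

**Lemma 2.1** *A real square matrix $E$ is congruent to a strictly upper triangular matrix if and only if it is not exceptional.*

**Proof.** Let $E\ne0$ be strictly upper triangular, and let $E_{ij}\neq0$ lie in its first nonzero column. Then column $i$ vanishes and row $i$ does not, so $E$ is not exceptional.

Conversely, if the two kernels differ, there is a vector $u$ with $Eu=0$ and $u^TE\ne0$. We construct, by induction on the order of $E$, a basis $u_1=u,u_2,\dots$ with $u_i^TEu_j=0$ for $i\ge j$. If $E$ has rank one, we complete $u$ by a basis of $\ker E^T$, ordered so that $u^TEu_2\ne0$. Otherwise let
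$$\mathcal X=\{x:\ u^TEx=1,\ x^TEx=0\}. \tag{2.1}$$
This is the image of the affine hyperplane $u^TEx=1$ under the polynomial map $x\mapsto x-(x^TEx)u$. Hence $\mathcal X$ and $u$ span the whole space. Since the rank is at least two, some $x\in\mathcal X$ has $x^TE\ne0$.

The hyperplane $\{h:h^TEx=0\}$ contains $x$ but not $u$. For the restriction of the bilinear form $E$ to this hyperplane, $x$ is a right null vector. It is not a left null vector, because $x^TEu=0$ and $x^TE\ne0$. We apply the inductive hypothesis with $u_2=x$. □

For $E\ne0$, the triangular matrix so constructed has nonzero entries in positions $(1,2),\dots,(q,q+1)$ for some $q$, and its rows after the $q$-th vanish. The use of triangular bases comes from Wall's (1959) approach to the theorem of Scherk (1950) on products of reflections; see McCammond and Paolini (2021). There the form is nondegenerate and the diagonal is required to be nonzero.

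Scale each pair so that $s_i^Ty_i=1$, which does not change (1.1). Theorem 2.2 of BNS then states that the map $H_0\mapsto H_k$ is
$$\Phi(H)=V^THV+N,\qquad V=I-YZ^T,\qquad N=ZZ^T, \tag{2.2}$$
where $Z=SR^{-T}$.

**Theorem 2.2** *The maps produced by sequences of updates (1.1) are exactly the maps $\Phi(H)=V^THV+N$ in which $N$ is symmetric positive semi-definite, $V$ is singular, and $Vx=x$ for all $x\in\ker N$. The rank $r$ of $N$ is the dimension of the span of the steps. The length of $\Phi$ is $r+1$ if*
$$NV\ne0\quad\text{and}\quad N\ker V=\ker V^T, \tag{2.3}$$
*and it is $r$ otherwise.*

**Proof.** The conditions on $V$ and $N$ follow from (2.2) and $Vy_{k-1}=0$. The range of $N$ is that of $S$. The map determines $N$, and it determines $V$ up to a sign, which does not affect (2.3). In particular the length is at least $r$.

For any two $n\times k$ matrices $Z,Y$, put $E=I-Y^TZ$. If they come from $k$ pairs, then $RER^T=-RL^T$ is strictly upper triangular, so $E$ is not exceptional.

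Conversely, suppose that $K^TEK$ is strictly upper triangular. After scaling its columns, write $K=O\tilde R^T$, with $O$ orthogonal and $\tilde R$ unit upper triangular. Define
$$\tilde S=ZK,\qquad \tilde Y=YO. \tag{2.4}$$
Then
$$\tilde Y^T\tilde S=\tilde R^T-\tilde R^{-1}K^TEK,$$
so $\tilde R$ is the upper triangle of $\tilde S^T\tilde Y$. Also $\tilde S\tilde R^{-T}=ZO$. Thus (2.4) is a list of $k$ pairs, with $\tilde s_i^T\tilde y_i=1$, that produces the map (2.2).

Now let $V,N$ be as in the statement. Write $N=ZZ^T$, where $Z$ has $r$ independent columns. Since $I-V$ vanishes on $\ker Z^T$, we have $V=I-YZ^T$ for some $Y$. The identities $V^TZ=ZE$ and $VY=YE^T$ give
$$\ker V^T=Z\ker E,\qquad N\ker V=Z\ker E^T,\qquad NV=ZE^TZ^T.$$
Therefore (2.3) says that $E$ is exceptional. By Lemma 2.1 and the two preceding paragraphs, $r$ pairs suffice exactly when (2.3) fails.

If (2.3) holds, take $u\ne0$ in $\ker E=\ker E^T$, which is possible since $\det E=\det V=0$. Append a zero column to $Z$ and the column $Zu$ to $Y$. This leaves $V$ and $N$ unchanged and replaces $E$ by
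$$\begin{bmatrix}E&0\\-u^TZ^TZ&1\end{bmatrix}.$$
The vector $(u,0)$ is a left null vector of this matrix but not a right one. Hence $r+1$ pairs suffice. □

For $n\ge2$, the choice $V=I-e_1e_1^T$, $N=I$ gives a map of length $n+1$. The extra pair is seldom needed. If $V$ has rank $n-1$, then $\ker V^T$ is spanned by $s_0$ and $N\ker V$ by $s_{k-1}$. In that case (2.3) requires the first and last steps to be parallel.

## 3. Application to the Limited Memory Method.

The proof of Theorem 2.2 gives a procedure for shortening a list without knowing the basic matrix.

**Algorithm 3.1**

1. Scale the pairs so that $s_i^Ty_i=1$, and put $Z=SR^{-T}$.
2. Multiply $Z$ and $Y$ on the right by a matrix whose columns are an orthonormal basis of the range of $Z^T$.
3. Form $E=I-Y^TZ$. If it is exceptional, append the columns $0$ and $Zu$ as above and update $E$.
4. Find $K$ by Lemma 2.1 and return the pairs (2.4).

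All coefficients can be computed from $S^TS$ and $S^TY$. The cost is thus $O(k^2n)$ multiplications, plus work independent of $n$. We make no claim about the effect of rounding errors.

When the basic matrix is a multiple of the identity, as is usual, the extra pair can always be avoided.

**Corollary 3.2** *Suppose that the steps of a sequence of updates (1.1) span a space of dimension $r$. Then there are $r$ pairs that give the same matrix from $H_0=\gamma I$ for every $\gamma>0$, and fewer pairs cannot do so.*

**Proof.** The matrices $\gamma V^TV+N$ determine $N$, so $r$ pairs are needed. For sufficiency we may assume (2.3). Then $\ker V^T$ is a nonzero proper subspace of the range of $N$. Choose an orthogonal matrix $O$ that is the identity on $\ker N$ and does not preserve $\ker V^T$. Replacing $V$ by $OV$ preserves $V^TV$, $\ker V$ and the hypotheses of Theorem 2.2, but destroys (2.3). □

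## 4. The Length of an SR1 Map.

The SR1 formula adds to $B$ the matrix $(y-Bs)(y-Bs)^T/(y-Bs)^Ts$. We call a list of pairs *admissible* if all its updates are defined for at least one symmetric starting matrix. By Theorem 5.1 of BNS, it then defines the rational map
$$\Psi(B)=B+QM_B^{-1}Q^T,\qquad Q=Y-BS,\qquad M_B=M-S^TBS, \tag{4.1}$$
where $M$ is the symmetric matrix that agrees with $S^TY$ on and below the diagonal. The denominators of the updates are the pivots of $M_B$. Admissibility therefore means that no leading principal minor of $M_B$ vanishes identically. Two rational maps are equal if they agree wherever both are defined.

More generally, a *form* of order $d$ is a triple $(S,Y,M)$ with $d$ columns, in which $M$ is any symmetric matrix such that $\det M_B\not\equiv0$. The congruent form $(SK,YK,K^TMK)$ gives the same map (4.1). Put $E=M-S^TY$, so that
$$M_B=E+S^TQ=E^T+Q^TS.$$
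The matrix $M$ is that of a list of pairs exactly when $E$ is strictly upper triangular. Moreover,
$$\det M_B\not\equiv0\iff \ker S\cap\ker E^T=\{0\}. \tag{4.2}$$
Indeed, $Su=0$ implies $M_Bu=E^Tu$. For the converse, evaluate the determinant at $B=\sqrt{-1}\,I$. If $M_Bu=0$, the imaginary part of $u^*M_Bu$ shows that $Su=0$.

A form is *reduced* if $Su=Yu=0$ implies $u=0$. Suppose that $Su=Yu=0$ with $u\ne0$. Then $Mu\ne0$ by (4.2). According as $\alpha=u^TMu$ is nonzero or zero, the form is congruent to
$$\big([S_1,0],[Y_1,0],M_1\oplus\alpha\big)\quad\text{or}\quad\Big([S_1,s,0],[Y_1,y,0],M_1\oplus\begin{bmatrix}0&1\\1&0\end{bmatrix}\Big). \tag{4.3}$$
In both cases $(S_1,Y_1,M_1)$ is a form with the same map. To see this in the second case, note that the last equation of $M_Bx=Q^Tp$ forces $x_{d-1}=0$. Repeating this step yields a reduced form, whose order is at most $2n$.

Define $X=M_B^{-1}Q^T$ and $W=I-SX$, and let a dot denote differentiation in a symmetric direction $\dot B$. Direct calculation gives
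$$YX=\Psi-BW,\qquad Q^TW=E^TX,\qquad Y^T-S^T\Psi=EX, \tag{4.4}$$
$$\dot X=-M_B^{-1}S^T\dot BW,\qquad \dot\Psi=W^T\dot BW. \tag{4.5}$$

**Lemma 4.1** *A nonconstant map (4.1) has at most two reduced forms, up to congruence. If there are two, their orders add up to at least $n$. For every form of the map,*
$$\{(Su,Yu):Eu=0\}=\{(s,y):W^T(y-Bs)\equiv0\}, \tag{4.6}$$
$$\{(Su,Yu):E^Tu=0\}=\{(s,y):\Psi(B)s\equiv y\}, \tag{4.7}$$
*and these two spaces depend only on $\Psi$.*

**Proof.** By (4.5), $W\not\equiv0$, and $\Psi$ determines the rational function $W$ up to sign. We will use the fact that if $W\ne0$ and $W^T\dot Bv=0$ for all symmetric $\dot B$, then $v=0$.

Let the form be reduced, and suppose that $X^Tu=QM_B^{-1}u\equiv0$. Differentiation gives $SM_B^{-1}u=0$, hence $YM_B^{-1}u=0$, and so $u=0$. Thus the columns of the matrices $X(B)$ span $\mathbf R^d$. It follows that the range of $\binom SY$ is spanned by the columns of the matrices
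$$\begin{bmatrix}I-W\\ \Psi-BW\end{bmatrix}. \tag{4.8}$$
So $\Psi$ and $W$ determine $S,Y$ up to a change of basis. They then determine $X$, and the equation $M_BX=Q^T$ determines $M$. The two signs of $W$ give at most two reduced forms, whose orders are at least the ranks of $I-W$ and $I+W$. This proves the first two claims.

If $Eu=0$, then $W^TQu=X^TEu=0$. Conversely, let $W^T(y-Bs)\equiv0$ and put $u=M_B^{-1}S^T(y-Bs)$, so that $Qu=y-Bs$. Differentiating the hypothesis gives $W^T\dot B(Su-s)=0$. Hence $Su=s$, $Yu=y$ and $Eu=M_Bu-S^TQu=0$. This proves (4.6).

If $E^Tu=0$, then $XSu=u$, so $\Psi Su=Yu$. Conversely, $\Psi s\equiv y$ implies $Ws=0$ by (4.5). By (4.4), the vector $u=Xs$ then satisfies $Su=s$, $Yu=y$ and $E^Tu=0$. □

**Theorem 4.2** *Let $\Psi$ be the map of an admissible list. If $\Psi$ is constant, its length is $n$. Otherwise, assign to a reduced form of order $d$ the number $d+2$ if $E$ is exceptional, and $d$ if it is not. The length of $\Psi$ is the least of these numbers over its (at most two) reduced forms. It never exceeds $2n+1$, and this value is attained for every $n\ge2$.*

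**Proof.** If $\Psi\equiv B_*$, then $B_*-B$ has rank $n$ for almost all $B$, so $n$ pairs are needed. The pairs $\{e_i,B_*e_i\}$ suffice. From now on let $\Psi$ be nonconstant.

*Lower bound.* A list of $k$ pairs leads by (4.3) to a reduced form of order $d\le k$. If $d=k$, then $E$ is not exceptional, by Lemma 2.1. If $d=k-1$, then $E\oplus\alpha$ is not exceptional for some $\alpha\ne0$, and so neither is $E$.

*Upper bound.* The first pair of an admissible list has $s_0\ne0$ and lies in (4.6). Hence every form of $\Psi$ has a vector $u$ with $Eu=0$ and $Su\ne0$. We claim that a form with such a vector, and with $E$ not exceptional, is congruent to an admissible list. If $E=0$, this follows from (4.2).

If $E\ne0$, we may choose $u$ so that also $u^TE\ne0$, since $\ker E$ is not the union of two proper subspaces. We carry out the construction of Lemma 2.1, requiring in addition that each chosen $x\in\mathcal X$ satisfy $Sx\ne0$. Since $\mathcal X$ is a polynomial image of an affine space, this is possible unless $S$ vanishes on $\mathcal X$.

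If $S$ did vanish on $\mathcal X$, then $\ker S$ would be a hyperplane complementary to $u$, and $\mathcal X=\{x\in\ker S:u^TEx=1\}$. The quadratic form $x^TEx$ would then vanish on $\ker S$. On this subspace the bilinear form $E$ equals the symmetric form $M$, so it would vanish too. Together with $Eu=0$, this gives $\ker S\subset\ker E^T$, contrary to the rank being at least two.

In the new basis the first $q$ columns of $S$ are nonzero, where $q$ is as in the remark after Lemma 2.1. For $j\le q$, the left null space of the leading $j\times j$ block of $E$ is spanned by $e_j$. For $j>q$, it lies in $\ker E^T$, on which $S$ is injective. Applying (4.2) to each leading block proves the claim.

If $E$ is exceptional, enlarge the form as in the second case of (4.3), with $s=0$ and $y=Su$. Then $(u,0,0)$ is a right null vector of the new $E$, but not a left one. The claim now yields $d+2$ pairs.

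In the exceptional case we also have $(Y^TS-S^TY)u=(E-E^T)u=0$. For a reduced form of order $2n$, the matrix $Y^TS-S^TY$ is nonsingular. So an exceptional reduced form has $d\le2n-1$, and the length is at most $2n+1$.

*Sharpness.* Let $n\ge2$. With identity blocks of order $n-1$, take
$$S=\begin{bmatrix}1&0&0\\0&I&0\end{bmatrix},\qquad Y=\begin{bmatrix}0&0&0\\0&0&I\end{bmatrix},\qquad M=0\oplus I\oplus I.$$
This is a reduced form of order $2n-1$, in which $\ker E=\ker E^T$ is spanned by $e_1$. Its map comes from an admissible list by the argument above. It is not constant, since $\Psi(\sigma I)=0\oplus(1-\sigma)^{-1}I$.

If there is a second reduced form, its range contains the columns of (4.8) with $W$ replaced by $-W$. By (4.4), the matrix $[Y^T,-S^T]$ sends these to the columns of $(E+E^T)X$, which span a space of dimension $2n-2$. By (4.6), that range also contains $(Se_1,Ye_1)$, which is sent to zero. The second form thus has order at least $2n-1$, and it is exceptional by (4.6) and (4.7). Hence the length is $2n+1$. □

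In particular, if the reduction of a list ends at an order $d\le n/2$ and its map is not constant, the orders of the two reduced forms satisfy $d'\ge d$, and the length is $d$, $d+1$ or $d+2$.

## 5. The Length of a Broyden Map.

Broyden's formula is $A_{i+1}=A_i+(y_i-A_is_i)s_i^T/s_i^Ts_i$. With the steps scaled to unit length, Theorem 6.1 of BNS gives
$$A_k=A_0P+Y\bar N^{-1}S^T,\qquad P=(I-s_0s_0^T)\cdots(I-s_{k-1}s_{k-1}^T),$$
where $\bar N$ is the upper triangle of $S^TS$. Since a projection shortens every vector that it moves, $\ker(I-P)=\ker S^T$. Thus all factorizations of $P$ have the same span of steps, and any of them yields the required constant term for a suitable $Y$.

The length of the map is therefore the least number $\ell(P)$ of orthogonal projections onto hyperplanes whose product is $P$. We restrict $P$ to the span of the steps, where it is singular and has norm less than one.

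**Theorem 5.1** *Let $P$ be a real singular $r\times r$ matrix with $\|P\|<1$. Define*
$$G=(I-P^TP)^{-1}(I-P),\qquad \kappa=\sup_{t>0}\frac{\log\det(I+tG)}{\log(1+t)}. \tag{5.1}$$
*Then*
$$\kappa\le\ell(P)\le C\kappa,$$
*where $C$ is a universal constant.*

Kuo and Wu (1989) characterized the complex matrices that are products of orthogonal projections, and showed that the number of factors is unbounded. Oikhberg (1999) estimated this number, allowing projections of any rank. Theorem 5.1 counts projections onto hyperplanes, and gives the correct order for each individual matrix. Our constant $C$ is very large, and we do not know the exact value of $\ell(P)$ in general. Below, all constants implied by $O(\cdot)$ are universal.

### 5.1. Realizations and the lower bound.

We use the operator colligations of Livšic (see Brodskii (1971)) in the following form. A *realization* of order $d$ is a pair of real matrices $(S,T)$, of sizes $r\times d$ and $d\times d$, with $T+T^T=2S^TS$. It represents the matrix
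$$\Theta=I-2SZ^T,\qquad Z=S(I+T)^{-T}.$$
Its *eigenvalues* are the eigenvalues $\lambda_i$ of $T$, and they have nonnegative real parts. From the defining relation,
$$I-\Theta^T\Theta=4ZZ^T,\qquad \det\Theta=\prod_i\frac{1-\lambda_i}{1+\lambda_i}. \tag{5.2}$$
The product $\Theta_2\Theta_1$ is represented by
$$S=[S_1,S_2],\qquad T=\begin{bmatrix}T_1&0\\2S_2^TS_1&T_2\end{bmatrix}, \tag{5.3}$$
and every realization with block lower triangular $T$ has this form. Replacing $(S,T)$ by $(SO,O^TTO)$, with $O$ orthogonal, does not change $\Theta$. By the real Schur decomposition, $\Theta$ is therefore a product of *elementary factors*, with the eigenvalues in any order we choose. These factors are of two kinds.

- A *real factor* has order one. It equals $I-\frac{2\lambda}{1+\lambda}vv^T$ for a unit vector $v$, its direction, and it is a projection when $\lambda=1$.
- A *complex factor* has order two and nonreal eigenvalues $\lambda,\bar\lambda$. It satisfies $\|S\|^2\le2|\lambda|$ and $\|T\|\le3|\lambda|$. These bounds hold because $\operatorname{tr}S^TS=2\operatorname{Re}\lambda$ and the skew part of $T$ has norm at most $(\det T)^{1/2}$.

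**Lemma 5.2** *The matrix $P$ has a realization of order $r$ whose eigenvalues, numbered by decreasing modulus, satisfy*
$$r\le\kappa,\qquad \sum_j\lambda_j\le2\kappa,\qquad j|\lambda_j|\le6\kappa. \tag{5.4}$$
*Moreover $\ell(P)\ge\kappa$ and $\ell(P)\ge\sum_j\lambda_j$.*

**Proof.** Put $\Delta=I-P^TP$, and define
$$S_0=(I-P)\Delta^{-1/2},\qquad I+T_0^T=2\Delta^{-1/2}(I-P)\Delta^{-1/2}.$$
This is a realization of $P$, with $Z=\frac12\Delta^{1/2}$. The eigenvalues of $G$ are $\mu_j=(1+\lambda_j)/2$. Letting $t\to\infty$ and $t\to0$ in (5.1) gives the first two inequalities of (5.4). For $t=2/|\lambda_j|$ we have $|1+t\mu_i|\ge\sqrt2$ when $i\le j$, and $|1+t\mu_i|\ge1$ for all $i$. Hence $\frac j2\log2\le\kappa t$, which gives the third.

A product of $k$ projections has, by (5.3), a realization in which $T$ is unit triangular of order $k$. If it represents $P$, then $U=2Z^T\Delta^{-1/2}$ has orthonormal columns, by (5.2). The identity $I-P=2Z(I+T^T)Z^T$ gives $T_0=U^TTU$. Since $T+T^T$ is positive semi-definite, $\operatorname{tr}T_0\le k$.

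Next, $F=I+\frac t2(I+T)$ satisfies $x^TFx\ge\|x\|^2$. Its Schur complements have the same property, and so have determinants at least one. Therefore
$$\det(I+tG)=\det(U^TFU)\le\det F=(1+t)^k. \qquad\square$$

For an example, take $k\ge2$ projections in the plane, with consecutive steps advancing by an angle $\phi$. Then $P=c\,uv^T$, where $c=\cos^{k-1}\phi$ and the unit vectors $u,v$ make the angle $(k-1)\phi$. We find
$$\sum_j\lambda_j=\operatorname{tr}S_0^TS_0=1+\frac{\|v-cu\|^2}{1-c^2}\longrightarrow k\qquad\text{as }\phi\to0.$$
For small $\phi>0$, this list cannot be shortened at all.

### 5.2. Replacing factors on a hyperplane.

Let $r\ge2$. Since $P$ is singular, we only have to reproduce it on a hyperplane, and this leaves room to alter the eigenvalues. Given a realization and a unit vector $e$, put $\hat Z=(I-ee^T)Z$. For $a\in\mathbf R^d$ and $w\in\mathbf R$, define
$$s=\hat Za+we,\qquad \tilde S=[S,s],\qquad \tilde T=\begin{bmatrix}T&2S^Ts-a\\a^T&s^Ts\end{bmatrix}. \tag{5.5}$$
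This is a realization, and *it agrees with $\Theta$ on $e^\perp$*. Indeed, for $x\perp e$ and $z=Z^Tx$ we have $a^Tz=s^Tx$, and hence $(I+\tilde T)\binom z0=\tilde S^Tx$.

**Lemma 5.3** *An elementary factor with eigenvalue $\lambda$ agrees, on any given hyperplane $e^\perp$, with a product of $O(1+|\lambda|)$ orthogonal projections onto hyperplanes.*

**Proof.** Consider first a real factor. We work in a plane containing $e$ and its direction, and leave the orthogonal complement fixed. Let $x\perp e$ be a unit vector in this plane, and put $c=\|\Theta x\|$. If $c=0$, one projection suffices.

Otherwise let $\theta\in[0,\pi]$ be the angle between $x$ and $\Theta x$. By (5.2),
$$\theta^2\le\pi^2\|x-\Theta x\|^2=\pi^2\lambda(1-c^2).$$
Take $q=\max\{3,\lceil\pi^2\lambda\rceil\}$, and project $x$ successively onto $q$ lines that divide this angle equally. The result has the direction of $\Theta x$ and squared length
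$$\cos^{2q}(\theta/q)\ge1-\theta^2/q\ge c^2.$$
If we turn the first line until it is perpendicular to $x$, the result moves continuously along the last line to zero. At some position it equals $\Theta x$.

Now consider a complex factor, and put $\Lambda=1+|\lambda|$. It suffices to choose (5.5) with three real eigenvalues of sum $O(\Lambda)$, and to apply the first case to each of the three resulting factors. For real $\xi$, let $u_\xi=(\xi I-T^T)^{-1}a$. A Schur complement calculation gives $\det(\xi I-\tilde T)=\det(\xi I-T)f(\xi)$, where
$$f(\xi)=\xi+\xi\|u_\xi\|^2-\|s+Su_\xi\|^2.$$
We first find $\xi_1\in\{1,\Lambda\}$, $a$ and $w$ such that
$$s\ne0,\qquad \|s+Su_{\xi_1}\|^2\le\xi_1\|u_{\xi_1}\|^2,\qquad \|a\|^2\le32\Lambda\|s\|^2. \tag{5.6}$$
Let the unit vector $u$ minimize $\|\hat Zu\|$, and call the minimum $\zeta$. By (5.2), $\zeta\le\frac12$. Set $a=(\xi_1I-T^T)u$. Then $0<\|a\|\le4\Lambda$, $u_{\xi_1}=u$, and
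$$s+Su=(1+\xi_1)\hat Zu+(w+e^TSu)e.$$

- If $\zeta^2\ge1/(8\Lambda)$, take $\xi_1=1$ and $w=-e^TSu$. Then (5.6) follows from $2\zeta\le1$ and $\|s\|\ge\zeta\|a\|$.
- Otherwise take $\xi_1=\Lambda$ and $w=-e^TSu\pm\sqrt{\Lambda/2}$, with the sign chosen so that $w^2\ge\Lambda/2$. Then (5.6) follows from $(1+\Lambda)^2\zeta^2\le\Lambda/2$ and $\|s\|\ge|w|$.

The conditions (5.6) are homogeneous in $(a,w)$. Put $\xi_2=2048\Lambda$ and scale so that $\|s\|^2=4\xi_2$. Since $\|u_{\xi_2}\|\le2\|a\|/\xi_2$, we have
$$\|Su_{\xi_2}\|^2\le\xi_2\|u_{\xi_2}\|^2\le\|s\|^2/16.$$
It follows that $f(\xi_2)\le\xi_2-\|s\|^2/2<0$. Also $f(0)\le0$, $f(\xi_1)>0$, and $f(\xi)\to\infty$ as $\xi\to\infty$. Thus $\tilde T$ has three real eigenvalues, whose sum is $2\operatorname{Re}\lambda+4\xi_2$. □

Lemma 5.3 and (5.4) already give $\ell(P)=O(\kappa\log(r+1))$. To remove the logarithm, we show that a large real eigenvalue can absorb a smaller complex pair with little increase in the trace. The real eigenvalues that result can be used again.

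**Lemma 5.4** *There is a universal $\eta\in(0,1)$ with the following property. Let $(S,T)$ be the realization (5.3) formed from a real factor with eigenvalue $\alpha>0$ and a realization of order two with $\|T_2\|\le\eta\alpha$. Suppose that $\alpha\|\hat Z\|^2\le\eta$. Then $\Theta$ agrees on $e^\perp$ with a product of four real factors. Their eigenvalues are at most $\alpha/2$, and their sum lies between $\operatorname{tr}T$ and $\operatorname{tr}T+\alpha^2\|\hat Z\|^2$.*

**Proof.** In (5.5) take $w=0$ and $a=\frac\alpha9(a_1,a_2,0)^T$, where $a_1^2=70/3$ and $a_2^2=8/3$. Then $\|s\|^2\le\alpha^2\|\hat Z\|^2\le\eta\alpha$, which gives the assertion about the trace. Since also $\|S_2\|^2\le\eta\alpha$, the matrix $9\tilde T/\alpha$ is within $O(\sqrt\eta)$ of
$$\begin{bmatrix}9&0&0&-a_1\\0&0&0&-a_2\\0&0&0&0\\a_1&a_2&0&0\end{bmatrix}.$$
The eigenvalues of this matrix are $0,2,3,4$. They are simple, so they remain real and less than $9/2$ under all sufficiently small real perturbations. □

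### 5.3. The upper bound.

**Proof of Theorem 5.1.** It remains to prove that $\ell(P)=O(\kappa)$. The case $r=1$ is trivial, so let $r\ge2$. Choose a unit vector $e_0$ with $Pe_0=0$, and put $\mathcal H=e_0^\perp$. We have $P=P(I-e_0e_0^T)$. By Lemma 5.3, it is therefore enough to find a realization that agrees with $P$ on $\mathcal H$ and has
$$\sum(1+|\lambda|)=O(\kappa). \tag{5.7}$$

Among the eigenvalues in Lemma 5.2, let $\nu_1,\dots,\nu_p$ be the nonreal ones of modulus at least $2$. We take one from each conjugate pair, and order them by decreasing modulus. Write $P=P'F_p\cdots F_1$, where $F_j$ is a complex factor with eigenvalue $\nu_j$. By (5.4), the remaining factor $P'$ already satisfies (5.7), and $\sum_j\operatorname{Re}\nu_j\le\kappa$. Define
$$\beta=\eta/36,\qquad \tau=702\kappa/\beta^2,\qquad t_j=j+\lfloor\beta\tau/|\nu_j|\rfloor .$$
The integers $t_j$ are strictly increasing, and (5.4) gives
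$$\beta\tau/|\nu_j|\le t_j\le2\beta\tau/|\nu_j|. \tag{5.8}$$

We maintain a realization, called the *chain*, that agrees on $\mathcal H$ with $F_j\cdots F_1$, where $F_j$ is the last factor introduced. This product is nonsingular. Thus, in any factorization of the chain, each factor *receives* a hyperplane, namely the image of $\mathcal H$ under the factors that act before it. Each eigenvalue of the chain is labelled active or retired.

Initially the chain is one real factor, with direction $e_0$ and the active eigenvalue $\tau$. For $l=0,1,\dots$, as long as $\tau_l=2^{-l}\tau\ge1$, we perform the following stage.

1. Select all active eigenvalues greater than $\tau_l/2$. Number them consecutively, continuing the count from the preceding stages. For each $t_j$ among these numbers, multiply the chain on the left by $F_j$, in order of increasing $j$.
2. Refactor the chain so that the eigenvalue numbered $t_j$ is immediately followed by $\nu_j,\bar\nu_j$. After each other selected eigenvalue, insert the realization of order two with $S=0$, $T=0$. This produces disjoint *groups* of order three.
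3. Consider each group, with its selected eigenvalue $\alpha$ and the hyperplane $e^\perp$ that it receives. If $\alpha\|\hat Z\|^2\le\eta$, replace the group as in Lemma 5.4 and make the four new eigenvalues active. Otherwise keep the group and retire its eigenvalues. In that case insert, just before it, four active real factors with direction $e$ and eigenvalue $\alpha/4$.

Step 3 does not change the action on any of the received hyperplanes. Each group increases the number of active eigenvalues by three and does not decrease their sum. At the start of stage $l$ they are all real and at most $\tau_l$.

Let us check the remaining hypothesis of Lemma 5.4. If the number $t$ is assigned in stage $l$, then that stage began with at most $3t$ active eigenvalues, of sum at least $\tau$. Hence $\alpha>\tau_l/2\ge\tau/(6t)$. For $t=t_j$, (5.8) gives $\eta\alpha>3|\nu_j|\ge\|T_2\|$, as required.

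We now bound the quantities $\|\hat Z\|$. By (5.2), a group multiplies $(r-1)$-dimensional volume on its hyperplane by at most $\exp(-2\|\hat Z\|^2)$, and no other factor increases volume. The whole chain multiplies volume on $\mathcal H$ by at least $|\det(F_j\cdots F_1)|$, since $F_j\cdots F_1$ has norm at most one. In addition,
$$-\log|\det F_j|=\log\Big(1+\frac{4\operatorname{Re}\nu_j}{|1-\nu_j|^2}\Big)\le\frac{16\operatorname{Re}\nu_j}{|\nu_j|^2}.$$
If $l_j$ denotes the stage in which $F_j$ is introduced, we conclude that
$$\sum_{\text{groups of stage }l}\|\hat Z\|^2\le8\sum_{j:\,l_j\le l}\frac{\operatorname{Re}\nu_j}{|\nu_j|^2}. \tag{5.9}$$

We claim that the sum of the active eigenvalues never exceeds $2\tau$. Assume that this holds at the start of stages $0,\dots,l$. For $i\le l$, stage $i$ has at most $4\tau/\tau_i$ groups, so stages $0,\dots,i$ together have at most $8\tau/\tau_i$. By (5.8), $\tau_{l_j}\le8|\nu_j|/\beta$ whenever $l_j\le l$. Multiplying (5.9) by $\tau_i^2$ at each stage $i$, and summing the geometric series, we obtain
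$$\sum_{\text{groups of stages}\,\le l}\alpha^2\|\hat Z\|^2\le\frac{32}{3}\sum_{j:\,l_j\le l}\tau_{l_j}^2\frac{\operatorname{Re}\nu_j}{|\nu_j|^2}\le\frac{700\kappa}{\beta^2}. \tag{5.10}$$
By Lemma 5.4, the active sum after stage $l$ is at most $\tau+2\kappa+700\kappa/\beta^2\le2\tau$. The claim follows by induction.

After the last stage all active eigenvalues are less than one, so there have been more than $(\tau-1)/3$ groups. This exceeds $\beta\tau$, which is at least every $t_j$. Thus every $F_j$ has been introduced.

There have been at most $8\tau$ groups, so the final chain has order $O(\kappa)$. Its active eigenvalues have sum at most $2\tau$. The moduli of the eigenvalues of a retired group have sum at most $3\alpha\le3\alpha^2\|\hat Z\|^2/\eta$, and by (5.10) these sums total $O(\kappa)$. The chain followed by $P'$ therefore satisfies (5.7). □

## 6. Relation to Multiple Secant Updates.

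The distinction between a matrix and a map also clarifies a question raised in Section 7 of BNS. They ask whether $Y$ can be perturbed so that the multiple secant BFGS update of Schnabel (1983),
$$B_0+\tilde Y(\tilde Y^TS)^{-1}\tilde Y^T-B_0S(S^TB_0S)^{-1}S^TB_0, \tag{6.1}$$
equals the result $B_k=H_k^{-1}$ of $k$ ordinary updates. They state that the choice $\tilde Y=B_kS$, which works for SR1, fails for BFGS. In fact it works here too. What fails, in general, is independence of $B_0$.

**Theorem 6.1** *Let $S$ have full column rank and let $s_i^Ty_i>0$ for all $i$. For every symmetric positive definite $B_0$, the matrix (6.1) with $\tilde Y=B_kS$ equals $B_k$. A single $\tilde Y$, with $\tilde Y^TS$ symmetric positive definite, serves for all such $B_0$ if and only if $L=0$.*

**Proof.** Let the columns of $J$ be a basis of $\ker S^T$. For every symmetric positive definite $B$,
$$B-BS(S^TBS)^{-1}S^TB=J(J^TB^{-1}J)^{-1}J^T,$$
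where the right side is zero if $k=n$. By (2.2), $J^TH_kJ=J^TH_0J$. The left side is therefore the same for $B_k$ and for $B_0$, which is the first assertion.

The inverse of (6.1) is
$$\tilde V^TH_0\tilde V+S(S^T\tilde Y)^{-1}S^T,\qquad \tilde V=I-\tilde Y(S^T\tilde Y)^{-1}S^T.$$
If this equals (2.2) for all $H_0$, then $V=\pm\tilde V$. Hence $0=S^TV=-LR^{-1}S^T$, and $L=0$. Conversely, let $L=0$ and scale the pairs so that $s_i^Ty_i=1$. Then $\tilde Y=YR^T$ gives $S^T\tilde Y=RR^T$, and the two maps coincide. □

## REFERENCES

A.S. Berahas, F.E. Curtis and B. Zhou, "Limited-memory BFGS with displacement aggregation," *Mathematical Programming* 194 (2022) 121–157.

M.S. Brodskii, *Triangular and Jordan Representations of Linear Operators* (American Mathematical Society, Providence, RI, 1971).

R.H. Byrd, J. Nocedal and R.B. Schnabel, "Representations of quasi-Newton matrices and their use in limited memory methods," *Mathematical Programming* 63 (1994) 129–156. Our numbering follows Technical Report NAM-03, Northwestern University (revised 1996).

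K.-H. Kuo and P.Y. Wu, "Factorization of matrices into partial isometries," *Proceedings of the American Mathematical Society* 105 (1989) 263–272.

D.C. Liu and J. Nocedal, "On the limited memory BFGS method for large scale optimization," *Mathematical Programming* 45 (1989) 503–528.

J. McCammond and G. Paolini, "Factoring isometries of quadratic spaces into reflections," arXiv:2103.02507 (2021).

J. Nocedal, "Updating quasi-Newton matrices with limited storage," *Mathematics of Computation* 35 (1980) 773–782.

T. Oikhberg, "Products of orthogonal projections," *Proceedings of the American Mathematical Society* 127 (1999) 3659–3669.

P. Scherk, "On the decomposition of orthogonalities into symmetries," *Proceedings of the American Mathematical Society* 1 (1950) 481–491.

R.B. Schnabel, "Quasi-Newton methods using multiple secant equations," Technical Report CU-CS-247-83, Department of Computer Science, University of Colorado (Boulder, CO, 1983).

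G.E. Wall, "The structure of a unitary factor group," *Publications Mathématiques de l'IHÉS* 1 (1959) 7–23.
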